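\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title[Cosets of quasi-twisted codes and the Gilbert--Varshamov bound]{Cosets of Quasi-Twisted Codes and a Nearly Quadratic Improvement of the Gilbert--Varshamov Bound at Linear Distance}
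\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jiang and Vardy improved the Gilbert--Varshamov bound on the size of a code by a factor proportional to the length $n$. Gaborit and Z\'emor obtained the same factor from quasi-cyclic codes of index two. In this paper, we raise the factor to $n^2e^{-O(\sqrt{\log n})}=n^{2-o(1)}$. The bound holds over every fixed field $\Fq$, for all large $n$ and all minimum distances $d$ such that $d/n$ lies in a fixed closed subinterval of $(0,1-1/q)$. The codes need not be linear: they are unions of at most $n^4$ cosets of a linear code. They can be made invariant under a quasi-twisted shift of any prime co-index $m\mid n$ with $m\nmid q(q-1)$ and $m\leq e^{\sqrt{\log n}}$. The proof is probabilistic and rests on a stability bound for the weight enumerators of group-invariant codes.
\end{abstract}

\maketitle
\pagestyle{plain}

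\section{Introduction}\label{intro}

Quasi-twisted (QT) codes, which include the quasi-cyclic (QC) and constacyclic codes, are a rich source of codes with good parameters. Their minimum distance can be estimated from their eigenvalues and eigenspaces. This spectral method is due to Semenov and Trifonov \cite{ST}. It was extended in \cite{ELLOT,LELO} and, more recently, by \"Ozkaya \cite{Oz}. Such estimates concern one given code. Behind them is the question of how good a code with this kind of symmetry can be, and whether it can be better than the codes known to exist without symmetry.

The benchmark is the Gilbert--Varshamov (GV) bound \cite{Gi,Va}. It says that the largest size $A_q(n,d)$ of a $q$-ary code of length $n$ and minimum distance at least $d$ satisfies
\[
A_q(n,d)\geq \frac{q^n}{\Vol_q(n,d-1)},\qquad \Vol_q(n,d-1):=\sum_{i=0}^{d-1}\binom ni(q-1)^i .
\]
QC codes were compared with this bound already in \cite{CPW,Ka}. Algebraic geometry codes beat it exponentially over certain large fields \cite{TVZ}, but over small fields the known gains at fixed relative distance are modest. Jiang and Vardy \cite{JV} gained a factor of order $n$ for binary codes, and Vu and Wu \cite{VW} treated other alphabets. Gaborit and Z\'emor \cite{GZ} gained the same factor with binary double circulant codes, by observing that words of low weight occur in whole orbits of the shift. For linear codes of any fixed relative distance, a factor $\sqrt n$ was obtained in \cite{HHLT} and a factor $n$ in \cite{YZ,Lin}. To our knowledge, no factor of larger order has appeared in the literature for binary codes. In contrast, Klartag \cite{Kl} recently gained a quadratic factor in the corresponding problem on sphere packings.

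In this paper, we prove that
\begin{equation}\label{main bound}
A_q(n,d)\ \geq\ n^2e^{-O(\sqrt{\log n})}\,\frac{q^n}{\Vol_q(n,d-1)}
\end{equation}
for a fixed prime power $q$ and all large $n$, when $d/n$ lies in a fixed closed subinterval of $(0,1-1/q)$. Our codes are unions of cosets of a linear QT code, and they need not be linear themselves. The precise statement is Theorem \ref{main thm}.

The idea is to obtain the gain of \cite{GZ} and the gain of \cite{JV} at the same time. We embed the shift in a group $G$ of order $n^{1-o(1)}$ and take a random $G$-invariant linear code, as in \cite{BM}. Its coset through a $G$-fixed vector is again invariant. This divides the usual bound on the probability that the coset contains a word of low weight by $|G|$. We then choose among $q^h$ such cosets at each step of a greedy procedure, which gains a further factor of order $h$. If $G$ acted freely on the coordinates, we would have $h\leq n/|G|$ and the total gain would be $n$ again. We therefore place a vanishing fraction of the coordinates in very short orbits, so that $h=n^{1-o(1)}$.

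Short orbits create a difficulty, since a codeword with a large stabilizer can vanish on almost all of them. We overcome it with a group of Ol'shanskii \cite{Ol}, in which every large subgroup meets a small central subgroup $Z$, and we slightly lower the dimensions of the constituents on which $Z$ acts trivially. The other degenerate codewords are controlled by a stability bound. It says that the weight estimate for balanced codes used in \cite{BM} improves exponentially with the distance of the code from a direct sum of repetition codes.

Section \ref{basics} collects the required background. The stability bound is proven in Section \ref{stab sect}. Section \ref{bound sect} contains the construction and the proof of \eqref{main bound}. In Section \ref{res sect}, we compare the result with earlier bounds.

\section{Background}\label{basics}

We fix a prime power $q$ and real numbers $0<\delta_0\leq\delta_1<1-1/q$. All constants, including those in $O(\cdot)$, depend only on $q,\delta_0,\delta_1$. The length $n$ is assumed to be sufficiently large, and $\delta:=d/n\in[\delta_0,\delta_1]$. We write $[s]=\{1,\ldots,s\}$.

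\subsection{Quasi-twisted codes}\hfill

Let $n=m\ell$ and view a vector in $\Fq^n$ as an $m\times\ell$ array with rows $\bc_0,\ldots,\bc_{m-1}$. For $\lambda\in\Fq^*$, we call a subset of $\Fq^n$ \emph{$\lambda$-invariant} if it is closed under
\[
(\bc_0,\ldots,\bc_{m-1})\longmapsto(\lambda\bc_{m-1},\bc_0,\ldots,\bc_{m-2}).
\]
A linear $\lambda$-invariant code is a \emph{$\lambda$-QT code} of index $\ell$ and co-index $m$. We do not require $\ell$ to be minimal.

\begin{lem}\label{twist}
Let $\gcd(m,q-1)=1$ and $\lambda\in\Fq^*$. There is a linear isometry of $\Fq^n$ that maps every $1$-invariant set closed under scalar multiplication to a $\lambda$-invariant set.
\end{lem}

\begin{proof}
Choose $\omega\in\Fq^*$ with $\omega^m=\lambda^{-1}$ and multiply the $i$th row by $\omega^i$. The $\lambda$-shift of the image of $\bc$ is the image of $\omega^{-1}(\bc_{m-1},\bc_0,\ldots,\bc_{m-2})$.
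\end{proof}

\subsection{Codes invariant under a group}\label{group sect}\hfill

Let $G$ be a group with $|G|\leq n$ and $\gcd(|G|,q(q-1))=1$. In particular, $|G|$ is odd. By Maschke's theorem, all $\Fq[G]$-modules are semisimple. For a normal subgroup $K$, the submodule $M^K$ of $K$-fixed vectors of a module $M$ is the image of the averaging operator $e_K=|K|^{-1}\sum_{g\in K}g$. Hence a surjection $M\to M'$ induces a surjection $M^K\to (M')^K$.

For $1\leq s\leq4$, let $\cF_s$ be the space of functions $c:G\times[s]\to\Fq$, with the action $(g_0c)(g,j)=c(gg_0,j)$. It is a free module of rank $s$, and its submodules are called \emph{invariant codes}. On subspaces we use the metric
\[
\dist(N,N'):=\dim N+\dim N'-2\dim(N\cap N').
\]
The images of $N$ and $N'$ under any linear map differ in dimension by at most $\dist(N,N')$.

A \emph{replication code} is a space spanned by nonzero vectors with pairwise disjoint supports. The lines spanned by these vectors are determined by the code and are called its \emph{atoms}. Equivalently, a replication code is the solution space of a system of equations of the form $c_y=\alpha c_{y'}$, with $\alpha\in\Fq$. The zero code is allowed.

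\begin{lem}\label{structure}
Let $N^*\subseteq\cF_s$ be an invariant replication code.
\begin{itemize}
\item[i.] There are disjoint nonempty \emph{classes} $J\subseteq[s]$, subgroups $G_J$, and elements $g_j\in G$ and $\lambda_j\in\Fq^*$, such that $N^*$ consists of the functions given by
\[
c(g_jg,j)=\lambda_jw_J(g)\quad(j\in J),\qquad c(g,j)=0\quad(j\text{ in no class}),
\]
where each $w_J:G\to\Fq$ is an arbitrary function that is constant on the cosets $G_Jg$.
\item[ii.] For a normal subgroup $K$, we have
\[
\dim (N^*)^K=\sum_J[G:G_J]\frac{|G_J\cap K|}{|K|}\geq\frac{\dim N^*}{|K|}.
\]
\item[iii.] There are at most $n^{O(\log n)}$ choices of $N^*$. For each of them, at most $n^{2t}$ invariant codes $N$ satisfy $\dist(N,N^*)=t$.
\end{itemize}
\end{lem}

\begin{proof}
The group permutes the atoms. Take an atom with stabilizer $G_J$, where $J$ is the set of $j$ such that its support meets $G\times\{j\}$. Since $\gcd(|G|,q-1)=1$, the stabilizer fixes the atom pointwise. An element that moves one point of the support to another must stabilize the atom. Hence the support meets $G\times\{j\}$ in one coset $g_jG_J$, on which a spanning vector has a constant value $\lambda_j$. The translates of this support partition $G\times J$, and part i follows. The summand belonging to $J$ is the permutation module on the cosets of $G_J$, where $K$ has $[G:G_JK]$ orbits. This gives part ii.

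Every subgroup is generated by at most $\log_2n$ elements, which gives the first count in part iii. For the second, note that $N\cap N^*$ is the kernel of a homomorphism $N^*\to M_1$, and that $N$ is the sum of this kernel and the image of a homomorphism $M_2\to\cF_s$. Here $M_i$ is a module of dimension $t_i$ and $t_1+t_2=t$. There are at most $n$ simple modules, so $M_i$ has at most $n^{t_i}$ isomorphism types. Since $\cF_s$ is free and $N^*$ is a direct summand of it, there are at most $q^{st_i}$ homomorphisms for each type. The total is at most $(t+1)(q^4n)^t\leq n^{2t}$.
\end{proof}

\subsection{Weight estimates}\hfill

Let $R:=1-H_q(\delta)$, where $H_q$ is the $q$-ary entropy function. We use the standard estimates
\begin{equation}\label{volume}
n^{-1}q^{-nR}\leq q^{-n}\Vol_q(n,d-1)\leq q^{-nR}.
\end{equation}
Let $\nu$ be the distribution on $\Fq$ with $\nu(0)=1-\delta$ and $\nu(y)=\delta/(q-1)$ for $y\neq0$. The function $\varphi:=q\nu$ has mean $1$, has its unique maximum at $0$, and lies between a positive constant and $q$. For a vector $\bv$ of any length, put $\nu(\bv):=\prod_i\nu(v_i)$ and $\Phi(\bv):=\prod_i\varphi(v_i)$. On $\Fq^n$, the value $\Phi(\bv)$ is a decreasing function of $\wt(\bv)$ and equals $q^{nR}$ at weight $d$. Therefore
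\begin{equation}\label{chernoff}
\one[\wt(\bv)<d]\leq\bigl(q^{-nR}\Phi(\bv)\bigr)^\tau\qquad(\bv\in\Fq^n,\ \tau\geq0).
\end{equation}

Fix a nontrivial additive character $\psi$ of $\Fq$. For $F:\Fq^h\to\mathbb{C}$, put $\widehat F(\xi):=\E_yF(y)\psi(-\xi\cdot y)$, where $y$ is uniform. If $F:\Fq\to\mathbb{C}$ and $(y_1,\ldots,y_p)$ is uniform among the vectors with sum zero, then Fourier expansion gives
\begin{equation}\label{sumzero}
\E\prod_{i=1}^pF(y_i+x)=\sum_{\xi\in\Fq}\widehat F(\xi)^p\,\psi(p\xi x)\qquad(x\in\Fq).
\end{equation}

\begin{lem}\label{theta}
There is a constant $0<\theta<1$ with the following properties.
\begin{itemize}
\item[i.] $\E_y\varphi(y)^{1/2}\leq\theta$.
\item[ii.] Let $F(y)=\varphi(y)^\tau\omega^{\wt(y)}$, where $0\leq\tau\leq1$ and $\omega\in\mathbb{C}$ has modulus $1$. Then $|\widehat F(\xi)|\leq1$ for all $\xi$, and $|\widehat F(\xi)|\leq\theta$ for all but at most one $\xi$.
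\item[iii.] If $\tau_j\geq1/64$, $\sum_j\tau_j=1$, and the elements $o_j\in\Fq$ are not all equal, then $\E_y\prod_j\varphi(y+o_j)^{\tau_j}\leq\theta$.
\item[iv.] For $b\geq0$ and probability distributions $\alpha,\beta$ on $\Fq^b$, we have
\[
\sum_{x,y\in\Fq^b}\bigl(\alpha(x)\beta(y)\nu(x+y)\bigr)^{2/3}\leq\theta^b.
\]
\end{itemize}
\end{lem}

\begin{proof}
In parts i--iii, and in part iv with $b=1$, the parameters (including $\delta$) range over compact sets. It is therefore enough to show that the quantities to be bounded by $\theta$ are less than $1$. Part i is the strict Jensen inequality. Part iii is the strict H\"older inequality, since distinct translates of $\varphi$ are not proportional. In part ii, we have $|\widehat F(\xi)|\leq\E\varphi^\tau\leq1$. Equality forces $F(y)\psi(-\xi y)$ to have constant argument, which cannot happen for two values of $\xi$.

For $b=1$, the summand in part iv is the geometric mean of the three probability distributions $\alpha(x)\beta(y)$, $\alpha(x)\nu(x+y)$ and $\beta(y)\nu(x+y)$ on $\Fq^2$. The sum is less than $1$ unless they coincide. In that case $\alpha(x)=\beta(y)$ for all $x,y$, so $\alpha$, $\beta$ and then $\nu$ are uniform, which is false. For $b>1$, fix the last coordinates $x_b,y_b$. By induction and homogeneity, the sum over the other coordinates is at most $\theta^{b-1}(\alpha'(x_b)\beta'(y_b)\nu(x_b+y_b))^{2/3}$, where $\alpha',\beta'$ are the marginals. Now apply the case $b=1$.
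\end{proof}

Part iv is a strict form of Young's convolution inequality, with its usual tensorization (cf.\ \cite{Be}).

\section{A stability bound for invariant codes}\label{stab sect}

Let $N\subseteq\cF_s$ be an invariant code of dimension $\kappa$. An \emph{information set} of $N$ is a set $I$ of coordinates such that the restriction $N\to\Fq^I$ is bijective. A \emph{triangle of size $b$} consists of disjoint sets of coordinates $A_0,A_1,A_2,A_3$, with $|A_1|=|A_2|=|A_3|=b$, such that $A_0\cup A_i\cup A_j$ is an information set whenever $1\leq i<j\leq3$. A triangle of size $0$ always exists. We first describe the codes that have no large triangle.

\begin{lem}\label{triangle}
If the largest triangle of $N$ has size $b$, then there is an invariant replication code $N^*$ with $\dist(N,N^*)\leq52b$.
\end{lem}

\begin{proof}
Take a triangle of size $b$ and a coordinate $y$ outside it, and regard the coordinates as linear functionals on $N$. Expand $y$ in the basis $A_0\cup A_2\cup A_3$, and let $S_1$ be the set of elements of $A_0$ with a nonzero coefficient. Define $S_2$ in the same way from the basis $A_0\cup A_1\cup A_3$. If $x_1\in S_1$ and $x_2\in S_2$ were distinct, then basis exchange would show that
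\[
A_0\setminus\{x_1,x_2\},\quad A_1\cup\{x_1\},\quad A_2\cup\{x_2\},\quad A_3\cup\{y\}
\]
is a larger triangle. Hence $|S_1|\leq1$ or $|S_2|\leq1$.

Let $N_1$ be the subcode of $N$ that vanishes on $A_1\cup A_2\cup A_3$. On $N_1$, each coordinate is then zero or a multiple of one coordinate in $A_0$. Thus $N_1$ lies in a replication code $Q$ of dimension $|A_0|=\kappa-2b$. Since $\dim N_1\geq\kappa-3b$, we get $\dist(N,Q)\leq4b$. As $N$ is invariant, it follows that $\dist(Q,gQ)\leq8b$ for every $g\in G$.

Write $\cA(Q)$ for the set of atoms of $Q$. We claim that any two replication codes satisfy
\begin{equation}\label{atoms}
|\cA(Q)\mathbin{\triangle}\cA(Q')|\leq3\dist(Q,Q').
\end{equation}
Indeed, $Q\cap Q'$ is a replication code. Each of its atoms is assembled from atoms of $Q$ and also from atoms of $Q'$. It uses at least three atoms in total, unless it is a common atom. Different atoms of $Q\cap Q'$ use different ones. If there are $z$ common atoms, we obtain
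\[
\dim Q+\dim Q'\geq2z+3(\dim(Q\cap Q')-z).
\]
This gives \eqref{atoms}, whose left side equals $\dim Q+\dim Q'-2z$.

We finish with a majority vote, a familiar device for nearly invariant sets (cf.\ \cite{BPP}). Let $\cA^*$ be the set of lines that belong to $\cA(gQ)$ for more than half of the elements $g\in G$. This set is invariant. Any two of its members are atoms of one code $gQ$, so their supports are disjoint. Hence $\cA^*$ spans an invariant replication code $N^*$. A line in $\cA^*\mathbin{\triangle}\cA(Q)$ lies in $\cA(gQ)\mathbin{\triangle}\cA(Q)$ for at least half of the elements $g$. By \eqref{atoms},
\[
\dist(Q,N^*)\leq|\cA^*\mathbin{\triangle}\cA(Q)|\leq2\cdot3\cdot8b=48b.\qedhere
\]
\end{proof}

\begin{prop}\label{stability}
There is a constant $\gamma>0$ with the following property. For every invariant code $N\subseteq\cF_s$, there are an invariant replication code $N^*$ and numbers $\pi_1,\ldots,\pi_s\in[0,1]$ such that, for $c$ uniform in $N$ and every $a\in\cF_s$,
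\begin{equation}\label{stab bound}
\E\prod_{j=1}^s\Phi\bigl(c(\cdot,j)+a(\cdot,j)\bigr)^{\pi_j}\leq q^{-\gamma\dist(N,N^*)}.
\end{equation}
Moreover, if $N|_J$ denotes the projection of $N$ on $G\times J$, then
\begin{equation}\label{weights}
|G|\sum_{j=1}^s\pi_j=\dim N,\qquad |G|\sum_{j\in J}\pi_j\leq\dim N|_J,\qquad 8|G|\pi_j\geq\dim N|_{\{j\}}.
\end{equation}
\end{prop}

\begin{proof}
For a nonnegative function $\pi$ on the coordinates, put
\[
S(\pi):=\max_{a\in\cF_s}\sum_{c\in N}\prod_y\nu(c_y+a_y)^{\pi(y)}.
\]
By H\"older's inequality, $\log S$ is convex. It is unchanged when $\pi$ is translated by $G$, and $S(\one_I)=1$ for every information set $I$.

Take a largest triangle, of size $b$, and let $\pi^0$ be the average of the indicators of its three information sets. Thus $\pi^0$ equals $1$ on $A_0$ and $2/3$ on $A_1\cup A_2\cup A_3$. Once $c|_{A_0}$ is fixed, the restrictions $c|_{A_1}$ and $c|_{A_2}$ are free, and
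\[
(c+a)|_{A_3}=M_1c|_{A_1}+M_2c|_{A_2}+\text{const}.
\]
The matrices $M_1$ and $M_2$ are invertible, by the definition of a triangle. After the substitution $x=M_1c|_{A_1}+\text{const}$ and $y=M_2c|_{A_2}$, Lemma \ref{theta} iv bounds the sum over these restrictions by $\theta^b\nu((c+a)|_{A_0})$. Summing over $c|_{A_0}$ gives $S(\pi^0)\leq\theta^b$.

Let $I_j$ be an information set of $N$ that contains an information set of $N|_{\{j\}}$. Let $\pi$ be the average over $G$ of the translates of $\frac12\pi^0+\frac1{2s}\sum_j\one_{I_j}$. Then $\pi$ has a constant value $\pi_j$ on $G\times\{j\}$, and $S(\pi)\leq\theta^{b/2}$. Since $\pi$ is a convex combination of indicators of information sets and $s\leq4$, the relations \eqref{weights} hold. By the first of them, the left side of \eqref{stab bound} is at most $q^{\kappa}S(\pi)/|N|=S(\pi)$. Lemma \ref{triangle} completes the proof, with $q^{-\gamma}=\theta^{1/104}$.
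\end{proof}

\section{Improved Gilbert--Varshamov bound}\label{bound sect}

\begin{thm}\label{main thm}
Let $q$ be a prime power and let $0<\delta_0\leq\delta_1<1-1/q$. There are constants $A$ and $n_0$ such that the following holds for all integers $n\geq n_0$ and $\delta_0n\leq d\leq\delta_1n$. Let $\lambda\in\Fq^*$. Let $m$ be either $1$ or a prime divisor of $n$ with $m\nmid q(q-1)$ and $m\leq e^{\sqrt{\log n}}$. Then there is a code $C\subseteq\Fq^n$ with minimum distance at least $d$ and
\[
|C|\geq n^2e^{-A\sqrt{\log n}}\,\frac{q^n}{\Vol_q(n,d-1)}.
\]
The code $C$ is $\lambda$-invariant, and it is a union of at most $n^4$ cosets of a linear $\lambda$-QT code of co-index $m$.
\end{thm}

The choice $m=1$ gives \eqref{main bound} for every large length. The proof occupies the rest of this section.

\subsection{The construction}\hfill

Let $r$ be the least prime that does not divide $q(q-1)m$. It is odd and bounded in terms of $q$. Put
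\[
a:=2\bigl\lceil\sqrt{\log_rn}\,\bigr\rceil,\qquad P:=r^a.
\]
Then $m\leq e^{\sqrt{\log n}}\leq P\leq e^{O(\sqrt{\log n})}$. In particular, $P$ exceeds any fixed power of $\log n$, and $P=n^{o(1)}$. Let $V$ be a vector space over $\F_P$ with
\[
n/P^{10}<|V|\leq n/P^9 .
\]
Write $|V|=r^\sigma$, so that $\sigma\leq a^2/4$. The next lemma is Ol'shanskii's construction \cite{Ol}, and we include its short proof.

\begin{lem}\label{group}
There is a group $D$ with a central subgroup $Z_0$ of order $P$ such that $D/Z_0=V$, and such that every subgroup meeting $Z_0$ trivially has order at most $\sqrt P$.
\end{lem}

\begin{proof}
Choose an alternating $\F_r$-bilinear map $\beta:V\times V\to Z_0:=\F_r^a$ uniformly at random, and let $j=a/2+1$. There are fewer than $r^{\sigma j}$ subspaces of $\F_r$-dimension $j$, and $\beta$ vanishes on a given one with probability $r^{-aj(j-1)/2}\leq r^{-\sigma j}$. Hence some $\beta$ vanishes on none of them. Let $D=V\times Z_0$, with the product $(v,z)(v',z')=(v+v',z+z'+\beta(v,v'))$. The commutator of these two elements is $(0,2\beta(v,v'))$. A subgroup meeting $Z_0$ trivially therefore embeds in $V$ as a subspace on which $\beta$ vanishes.
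\end{proof}

Let $T$ be cyclic of order $m$, and put
\[
G:=D\times T,\qquad Z:=Z_0\times T.
\]
Then $G/Z=V$ and $|Z|=Pm\leq P^2$, and $G$ satisfies the assumptions of Section \ref{group sect}. A subgroup that meets $Z$ trivially embeds in $V$, so it is an $r$-group. Consequently,
\begin{equation}\label{small}
G'\cap Z=1\quad\Longrightarrow\quad G'\leq D\ \text{ and }\ |G'|\leq\sqrt P .
\end{equation}
A \emph{hyperplane subgroup} is the preimage in $D$ of an $\F_P$-hyperplane of $V$. There are $(|V|-1)/(P-1)$ of them. They are normal in $G$, and the product of any two distinct ones is $D$.

\smallskip
\emph{The coordinates.} The $n$ coordinates are divided into blocks $G/H_i$ of three kinds.
\begin{itemize}
\item There are $\rho:=\lfloor n/|G|\rfloor-1\geq P^7-2$ \emph{long} blocks, with $H_i=1$. They leave at least $|G|$ and fewer than $2|G|$ coordinates.
\item We then take as many \emph{short} blocks as will fit. They have size $Pm$, and $H_i$ is a hyperplane subgroup. Their number lies between $|V|$ and $2|V|$, so we can use each hyperplane subgroup at least once and at most $2P$ times.
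\item The remaining coordinates, fewer than $Pm$ in number, form blocks of size $m$, with $H_i=D$.
\end{itemize}
The group $G$ acts on each block by left multiplication. The subgroup $T$ acts freely, and we use its orbits as the columns of an $m\times\ell$ array. Then every $G$-invariant subset of $\Fq^n$ is $1$-invariant. A short block splits into $m$ orbits of $D$, each of size $P$, which we call its \emph{layers}.

\smallskip
\emph{The messages.} Choose subgroups $G=K_0>K_1>\cdots>K_\sigma=Z$ with $[G:K_i]=r^i$. They are normal in $G$. Choose the integer $k$ for which $12|G|\leq k|G|-\lfloor nR\rfloor<13|G|$, and write
\[
k|G|-\lfloor nR\rfloor=\sum_{i=0}^{\sigma}k_ir^i,\qquad 0\leq k_i<r\ \text{ for }i<\sigma.
\]
Then $k_\sigma\geq12|Z|$ and $\sum_ik_i\leq14P^2\leq k$. Each $\Fq[G/K_i]$ is a direct summand of $\Fq[G]$, so there is a module $W$ with
\begin{equation}\label{module}
W\oplus\bigoplus_{i=0}^\sigma\Fq[G/K_i]^{k_i}\cong\Fq[G]^k,\qquad\dim W=\lfloor nR\rfloor.
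\end{equation}
The same relation holds for the dual module $W^\vee$, since permutation modules are self-dual.

\smallskip
\emph{The linear code.} For each block, choose $\eta_i\in(W^\vee)^{H_i}$ uniformly and independently. Encode $u\in W$ as the vector $\bc(u)\in\Fq^n$ whose entry at the point $gH_i$ of the $i$th block is $\eta_i(g^{-1}u)$. The map $u\mapsto\bc(u)$ is linear and $G$-equivariant.

\smallskip
\emph{The cosets.} Put
\[
h:=\left\lfloor\frac{|V|}{2P^2}\right\rfloor,\qquad\mu:=\frac{|W|\Vol_q(n,d-1)}{q^n\,|G|}.
\]
We have $h=n^{1-o(1)}$, and \eqref{volume} gives $n^{-3}\leq\mu\leq1/|G|$. Fix a linear code $B\subseteq\Fq^\rho$ of relative distance at least $(\delta_1+1-1/q)/2$ with
\begin{equation}\label{size B}
\frac{h}{1000q^2}<\mu|B|\leq\frac{h}{1000q}.
\end{equation}
This requires only $|B|\leq n^4$, and $\rho/\log n\to\infty$, so $B$ exists by the GV bound for linear codes. Select $h$ of the short blocks and call them \emph{active}. For $\bb\in B$ and $\bx\in\Fq^h$, let $\ba(\bb,\bx)$ be the vector that is constant with value $b_i$ on the $i$th long block, constant with value $x_i$ on the $i$th active block, and zero elsewhere. It is fixed by $G$. Since the long blocks contain $(1-o(1))n$ coordinates,
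\begin{equation}\label{heavy}
\wt(\ba(\bb,\bx))\geq d\qquad\text{whenever }\bb\neq\mathbf{0}.
\end{equation}

\subsection{A general estimate}\hfill

The \emph{type} of a tuple $\bu=(u_1,\ldots,u_s)\in W^s$ is the invariant code $N(\bu)\subseteq\cF_s$ that is the image of the module homomorphism
\begin{equation}\label{type}
W^\vee\longrightarrow\cF_s,\qquad\eta\longmapsto\bigl((g,j)\mapsto\eta(g^{-1}u_j)\bigr).
\end{equation}
The restriction of $(\bc(u_1),\ldots,\bc(u_s))$ to the $i$th block is uniform in $N(\bu)^{H_i}$, viewed as a space of functions on $(G/H_i)\times[s]$. Different blocks are independent.

For each invariant code $N$, we fix $N^*$ and $\pi_1,\ldots,\pi_s$ as in Proposition \ref{stability}, and we write
\[
t:=\dist(N,N^*),\qquad|\pi|:=\sum_j\pi_j=\frac{\dim N}{|G|}.
\]
The symbol $\Lambda(t)$ stands for a quantity of the form $q^{-\gamma\rho t+O(P^3(t+1))}$, where the implied constant may change from line to line. By Lemma \ref{structure} iii and $\rho\geq P^7-2$,
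\begin{equation}\label{sum types}
\sum_N\Lambda(t)\leq q^{O(P^3)},\qquad\sum_{N:\,t\geq1}\Lambda(t)\leq q^{-P^6}.
\end{equation}

\begin{lem}\label{count}
The number of tuples of type $N$ is at most $q^{nR|\pi|+28P^2t-\Delta}$, where
\[
\Delta:=k_\sigma\left(\dim(N^*)^Z-\frac{\dim N^*}{|Z|}\right)\geq0.
\]
\end{lem}

\begin{proof}
A tuple is determined by its homomorphism \eqref{type}. By \eqref{module},
\[
\dim\Hom_G(W^\vee,N)=k\dim N-\sum_ik_i\dim N^{K_i}
=|\pi|\dim W-\sum_ik_i\left(\dim N^{K_i}-\frac{\dim N}{|K_i|}\right).
\]
Replacing $N$ by $N^*$ changes each bracket by at most $2t$. For $N^*$, all brackets are nonnegative by Lemma \ref{structure} ii, and we keep only the one with $i=\sigma$.
\end{proof}

Write $N=N^D\oplus N_0$, where $N_0$ is the kernel of $e_D$ on $N$, and define $N_0^*$ in the same way. A hyperplane subgroup $H$, and each short block that uses it, is called \emph{good} if $N_0^H=(N_0^*)^H$.

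\begin{lem}\label{good}
All but at most $t$ hyperplane subgroups are good. Hence all but at most $2Pt$ short blocks are good.
\end{lem}

\begin{proof}
The module $M=(N_0+N_0^*)/(N_0\cap N_0^*)$ has dimension at most $t$, and $H$ is good if $M^H=0$. For distinct hyperplane subgroups we have $e_He_{H'}=e_D$, which is zero on $M$. The sum of the spaces $M^H$ is therefore direct.
\end{proof}

Fix $\bb\in B$ and consider the words $\bv_j=\bc(u_j)+\ba(\bb,\bx_j)$, where the vectors $\bx_j$ are either fixed, or uniform and independent of everything else. We apply \eqref{chernoff} to $\bv_j$ with the exponent $\pi_j$. The resulting expectation is a product over the blocks of the factors
\[
F_i:=\E\prod_j\Phi(\bv_j|_{G/H_i})^{\pi_j}.
\]
For a long block, $F_i\leq q^{-\gamma t}$ by Proposition \ref{stability}. The blocks that are neither long nor good contain at most $2P^3(t+1)$ coordinates, and on them we use $\varphi\leq q$. Together with Lemma \ref{count}, this gives
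\begin{equation}\label{master}
\sum_{\bu\text{ of type }N}\Pr\bigl[\wt(\bv_j)<d\text{ for all }j\bigr]\leq\Lambda(t)\prod_{i\text{ good}}F_i .
\end{equation}
To estimate $F_i$ on a good block, we condition on the component in $N^D$, which is constant on each layer. The other component is uniform in $(N_0^*)^{H_i}$. By Lemma \ref{structure} i, it is given by independent functions $w_J$ on the block, each subject only to being $G_J$-invariant and having sum zero on every layer. Below we write
\[
\varepsilon:=q\,\theta^{\sqrt P},
\]
which is smaller than any fixed negative power of $n$.

\subsection{Words of low weight}\hfill

Let $W_1:=\{u\in W:\dim N(u)>|G|/2\}$. This set is $G$-invariant. If $u$ is fixed by a subgroup $G'$, then the functions in $N(u)$ are constant on the cosets $G'g$. Hence $G$ acts freely on $W_1$.

\begin{prop}\label{single}
With probability $1-o(1)$, both of the following hold.
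\begin{itemize}
\item[i.] $\wt(\bc(u)+\ba(\bb,\bx))\geq d$ for all nonzero $u\in W\setminus W_1$, all $\bb\in B$ and all $\bx\in\Fq^h$.
\item[ii.] $\wt(\bc(u))\geq d$ for all $u\in W_1$.
\end{itemize}
\end{prop}

\begin{proof}
We take $s=1$ and sum over the nonzero types $N$. Either $N^*=0$, or $N^*$ consists of the functions constant on the cosets $G'g$ of a subgroup $G'$. In the first two cases below, we show that with probability $1-o(1)$ no message of the types concerned gives weight less than $d$ for any $(\bb,\bx)$.

\emph{Case 1: $N^*=0$ or $G'\cap Z\neq1$.} Fix $\bb$. If the weight is less than $d$ for some $\bx$, it remains so after all entries outside the long blocks are replaced by zero. We apply \eqref{chernoff} to this truncated word, which does not depend on $\bx$. The replaced entries contribute at most $q^{2|G|\pi_1}\leq q^{2\dim N^*+2t}$. By Proposition \ref{stability} and Lemma \ref{count}, the failure probability for the type $N$ is at most
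\[
q^{(30P^2-\gamma\rho)t+2\dim N^*-\Delta}.
\]
If $N^*=0$, then $t\geq1$ and $2\dim N^*-\Delta=0$. Otherwise, put $z=|G'\cap Z|\geq2$. Lemma \ref{structure} ii and $k_\sigma\geq12|Z|$ give $\Delta\geq12(z-1)[G:G']\geq6z[G:G']$. Therefore
\[
\Delta-2\dim N^*\geq4z[G:G']=4|Z|[G:G'Z]\geq4P.
\]
The sum over these types and over $\bb$ is at most $n^4\bigl(q^{-P^6}+n^{O(\log n)}q^{-4P}\bigr)=o(1)$.

\smallskip
Now suppose that $G'\cap Z=1$, so that \eqref{small} applies, and fix $(\bb,\bx)$. We have $|\pi_1-1/|G'||\leq t/|G|$. The good blocks contain fewer than $2|G|$ coordinates and $\log\varphi$ is bounded. Hence replacing $\pi_1$ by $1/|G'|$ on them costs a factor $e^{O(t)}$, which $\Lambda(t)$ absorbs.

Consider a good block and put $\tau=1/|G'\cap H_i|$. Each layer splits into $p=P/(\tau|G'|)$ orbits of $G'$, all of size $\tau|G'|$, and $\tau p\geq\sqrt P$. Its contribution to $F_i$ is \eqref{sumzero} with $F=\varphi^\tau$. If $\tau=1$, this is at most $1+\varepsilon$ by Lemma \ref{theta} ii. If $\tau\leq1/2$, then Jensen's inequality and Lemma \ref{theta} i give $\E\varphi^\tau\leq\theta^{2\tau}$, and the contribution is at most $q\theta^{2\tau p}\leq\varepsilon\leq1/q$.

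\emph{Case 2: $G'\cap Z=1$ and $G'\neq1$.} A nonzero vector of $V$ lies in at least $|V|/P^2\geq2h$ hyperplanes. Hence at least $2h-t$ good blocks have $\tau\leq1/2$, and \eqref{master} is at most $\Lambda(t)q^{-2h}$. The sum over $N$, $\bb$ and $\bx$ is at most $q^{-h+O(P^3)}=o(1)$.

\emph{Case 3: $G'=1$.} Here $N^*=\cF_1$, and \eqref{master} is at most $\Lambda(t)$. For messages outside $W_1$ we have $t\geq|G|/2\geq h$. Thus $\Lambda(t)$ absorbs the $q^h$ choices of $\bx$, and the total is at most $n^4q^{-P^6}$. For messages in $W_1$ we only need $(\bb,\bx)=(\mathbf 0,\mathbf 0)$, and the types with $t\geq1$ contribute at most $q^{-P^6}$. Finally, if $t=0$, then $\bc(u)$ is uniform in $\Fq^n$. The expected number of such messages with $\wt(\bc(u))<d$ is at most $|G|\mu$. They occur in orbits of size $|G|$, so one exists with probability at most $\mu=o(1)$.
\end{proof}

For $\bb\in B$ and $\bx\in\Fq^h$, define
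\[
X_\bb(\bx):=\frac1{|G|}\,\#\{u\in W_1:\wt(\bc(u)+\ba(\bb,\bx))<d\}.
\]
This is an \emph{integer}, because $G$ fixes $\ba(\bb,\bx)$ and acts freely on $W_1$. We show next that $X_\bb$ is pseudorandom. For $\chi\in\Fq^h$, let $\|\chi\|$ be the Hamming distance from $\chi$ to the nearest constant vector.

\begin{prop}\label{fourth}
For every $\bb\in B$, we have $\E\,\widehat X_\bb(0)^4\leq2\mu^4$, and
\[
\E\,|\widehat X_\bb(\chi)|^4\leq n^{-200\|\chi\|}+q^{-1.9h}\qquad\text{whenever }\|\chi\|\geq1.
\]
\end{prop}

\begin{proof}
Let $s=4$ and let $\bx_1,\ldots,\bx_4$ be uniform and independent. Then
\[
\E\,|\widehat X_\bb(\chi)|^4=\frac1{|G|^4}\sum_{\bu\in W_1^4}\E\Bigl[\psi\bigl(\chi\cdot(\bx_1-\bx_2+\bx_3-\bx_4)\bigr)\prod_{j=1}^4\one[\wt(\bv_j)<d]\Bigr].
\]
Let $\Sigma_N$ be the absolute value of the contribution of the tuples of type $N$.

Suppose first that $t>|G|/7$. Since $\varphi\leq q$, the product in \eqref{master} is at most $q^{8|G|}\leq q^{56t}$. We also have $h\leq t$, so $\Sigma_N\leq\Lambda(t)q^{-2h}$.

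From now on, let $t\leq|G|/7$. Since $u_j\in W_1$, the projection of $N^*$ on $G\times\{j\}$ has dimension greater than $|G|/2-t>|G|/3$. As $|G|$ is odd, the classes of $N^*$ partition $[4]$ and every $G_J$ is trivial. Let $\ell^*$ be the number of classes, and put $\Pi_J=\sum_{j\in J}\pi_j$. By \eqref{weights},
\[
\pi_j\geq1/16,\qquad\Pi_J\leq1+t/|G|,\qquad\sum_J\Pi_J\geq\ell^*-t/|G|.
\]
Hence $|\Pi_J-1|\leq4t/|G|$. In the factors $F_i$ of the good blocks, we may therefore replace $\pi_j$ by $\tau_j:=\pi_j/\Pi_J\geq1/64$, at a total cost of $e^{O(t)}$. We prove two estimates.

\emph{First estimate.} Fix a good block and a class $J$. Up to a scalar, a permutation of the coordinates that maps layers to layers, and a constant added on each layer, every $\bv_j$ with $j\in J$ equals the same function $w_J$ on this block. The function $\varphi$ is invariant under nonzero scalars. Thus one layer of $w_J$ contributes \eqref{sumzero}, with $p=P$, $x=0$ and
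\[
F(y)=\prod_{j\in J}\varphi(y+o_j)^{\tau_j}
\]
for certain $o_j\in\Fq$. By Lemma \ref{theta} ii and iii, this contribution is at most $1+\varepsilon$ if the $o_j$ are all equal, and at most $\varepsilon$ otherwise. On a given layer of an active block, the $o_j$ are independent and uniform, because the $\bx_j$ are. They are then all equal with probability $q^{1-|J|}$. Different classes are conditionally independent, and at least $h-2Pt$ active blocks are good. Therefore \eqref{master} gives
\begin{equation}\label{first est}
\Sigma_N\leq\Lambda(t)\,q^{-(4-\ell^*)h}.
\end{equation}

\emph{Second estimate.} Suppose that $\ell^*\geq3$ and $\|\chi\|\geq1$. Then some class is a singleton, say $\{1\}$. If $t=0$, then $\bc(u_1)$ is uniform in $\Fq^n$ and independent of the other three codewords. The average over $\bx_1$ then gives $\Sigma_N=0$.

Let $t\geq1$. For $0\leq w<d$, let $\Phi_w\geq q^{nR}$ be the value of $\Phi$ at weight $w$. For the first word, we use the identity
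\[
\one[\wt(\bv_1)<d]=\sum_{w<d}\Phi_w^{-\pi_1}\,\E_\omega\bigl[\omega^{-w}\,\Phi(\bv_1)^{\pi_1}\omega^{\wt(\bv_1)}\bigr],
\]
where $\omega$ is uniform on the unit circle. Fix $w$ and $\omega$, and let $F(y)=\varphi(y)^{\pi_1}\omega^{\wt(y)}$. By Lemma \ref{theta} ii, there is $\xi_0$ such that $|\widehat F(\xi)|\leq\theta$ for all $\xi\neq\xi_0$.

We first average over the functions $w_{\{1\}}$ on the good blocks, and over the entries of $\bx_1$ on the good active blocks. These variables do not affect $\bv_2,\bv_3,\bv_4$, and the average is a product over the blocks. Let $x$ be the value of $\ba(\bb,\bx_1)$ on a good block. By \eqref{sumzero}, the $m$ layers of this block together give
\[
\zeta\,\psi(Pm\xi_0x)+O(m\varepsilon),
\]
where $|\zeta|\leq1$ and $\zeta$ does not depend on $x$. On the $i$th active block, this is averaged against $\psi(\chi_ix)$, which removes the main term unless $\chi_i=-Pm\xi_0$. The element $\xi_0$ is the same for all blocks. Hence at least $\|\chi\|-2Pt$ good blocks give a factor of modulus $O(m\varepsilon)\leq n^{-200}$, and the others give at most $1+O(m\varepsilon)$.

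Now we take absolute values and apply \eqref{chernoff} to $\bv_2,\bv_3,\bv_4$. The blocks that are not good are bounded exactly as in the derivation of \eqref{master}. On the good blocks, the other classes contribute at most $1+\varepsilon$ per layer, as in the first estimate. The sum over $w$ and the factor $n^{400Pt}$ are absorbed by $\Lambda(t)$. We obtain
\begin{equation}\label{second est}
\Sigma_N\leq\Lambda(t)\,n^{-200\|\chi\|}.
\end{equation}

\emph{Summation.} Let $\|\chi\|\geq1$. By \eqref{sum types} and \eqref{first est}, the types with $t>|G|/7$ or $\ell^*\leq2$ contribute at most $q^{-2h+O(P^3)}\leq q^{-1.9h}$. By \eqref{sum types} and \eqref{second est}, the others contribute at most $n^{-200\|\chi\|}$.

Let $\chi=0$. For the type $N=\cF_4$, the four codewords are uniform and independent, so this type contributes at most $\mu^4$. The other types with $t=0$ have $\ell^*\leq3$ and contribute at most $q^{-h+O(P^3)}$. Those with $t\geq1$ contribute at most $q^{-P^6}$. Since $\mu\geq n^{-3}$, the total is at most $2\mu^4$.
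\end{proof}

\subsection{Choosing the cosets}\hfill

It remains to find many cosets at mutual distance at least $d$. Such a family is an independent set in a graph on the cosets (cf.\ \cite{Ye}). We use a multipartite form of the greedy argument for pseudorandom graphs from \cite{AKS}.

\begin{proof}[Proof of Theorem \ref{main thm}]
We claim that the functionals $\eta_i$ can be chosen so that the conclusions of Proposition \ref{single} hold, together with
\begin{gather}
\sum_{\bb\in B}\widehat X_\bb(0)\leq20\mu|B|,\qquad\max_{\bb\in B}\widehat X_\bb(0)\leq\frac1{4q^2},\label{means}\\
|\widehat X_\bb(\chi)|\leq n^{-10\|\chi\|}+q^{-h/5}\qquad(\bb\in B,\ \|\chi\|\geq1).\label{coeffs}
\end{gather}
We apply Markov's inequality and Proposition \ref{fourth}. Since $\E\widehat X_\bb(0)\leq2\mu$, the first part of \eqref{means} fails with probability at most $1/10$. The second fails with probability $O(|B|\mu^4)=O(h\mu^3)=o(1)$. A single inequality in \eqref{coeffs} fails with probability at most $n^{-160\|\chi\|}+q^{-1.1h}$. At most $q(qh)^j$ vectors $\chi$ have $\|\chi\|=j$, so the sum of these probabilities is $o(1)$. This proves the claim, and we fix such a choice.

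By \eqref{coeffs}, we can write $X_\bb=X'_\bb+X''_\bb$, where all Fourier coefficients of $X''_\bb$ have modulus at most $q^{-h/5}$, where $|\widehat{X'_\bb}(\chi)|\leq n^{-10\|\chi\|}$ for $\|\chi\|\geq1$, and where $\widehat{X'_\bb}=\widehat X_\bb$ at the $q$ constant vectors. Since $X_\bb\geq0$, each of these last coefficients has modulus at most $\widehat X_\bb(0)$. Hence
\begin{equation}\label{pointwise}
|X'_\bb(\bx)|\leq q\widehat X_\bb(0)+n^{-8}\qquad\text{for all }\bx.
\end{equation}

Let $\bb_1,\ldots,\bb_p$ contain exactly one nonzero vector from each line of $B$. We shall find $\bx_1,\ldots,\bx_p\in\Fq^h$ such that
\begin{equation}\label{goal}
X_{\bb_j}(\bx_j)=0\quad\text{for all }j,\qquad X_{\bb_j-\alpha\bb_i}(\bx_j-\alpha\bx_i)=0\quad\text{for all }i<j,\ \alpha\in\Fq^*.
\end{equation}
We maintain sets $S_j\subseteq\Fq^h$ of candidates for $\bx_j$, whose densities $\sigma_j=|S_j|/q^h$ will stay above $q^{-h/10}$. Initially, $S_j$ is the zero set of $X_{\bb_j}$. Since $X_{\bb_j}$ is integer-valued, \eqref{means} gives $\sigma_j\geq1/2$.

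At step $i$, consider for $j>i$ and $\alpha\in\Fq^*$ the function
\[
Y_{j,\alpha}(\mathbf{y}):=\frac1{|S_j|}\sum_{\bx\in S_j}X''_{\bb_j-\alpha\bb_i}(\bx-\alpha\mathbf{y}).
\]
By Parseval's identity, its mean square is at most $q^{-2h/5}/\sigma_j\leq q^{-3h/10}$. There are at most $n^4$ pairs $(j,\alpha)$. Hence the vectors $\mathbf{y}$ for which some $|Y_{j,\alpha}(\mathbf{y})|$ exceeds $n^{-8}$ have density at most $n^{20}q^{-3h/10}<\sigma_i$. Choose $\bx_i\in S_i$ outside this set.

For $j>i$, delete from $S_j$ every $\bx$ such that $X_{\bb_j-\alpha\bb_i}(\bx-\alpha\bx_i)\geq1$ for some $\alpha\in\Fq^*$. By \eqref{pointwise} and \eqref{means}, the deleted fraction of $S_j$ is at most
\[
\sum_{\alpha\in\Fq^*}\bigl(q\widehat X_{\bb_j-\alpha\bb_i}(0)+2n^{-8}\bigr)\leq\frac12.
\]
For fixed $j$, the vectors $\bb_j-\alpha\bb_i$ are distinct. By \eqref{means} and \eqref{size B}, the fractions deleted from $S_j$ in all the steps so far add up to at most $20q\mu|B|+1\leq h/50+1$. Since $1-y\geq e^{-2y}$ for $0\leq y\leq1/2$, we still have
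\[
\sigma_j\geq\tfrac12e^{-h/25-2}>q^{-h/10}.
\]
The procedure therefore runs to the end and yields \eqref{goal}.

Put $\ba_i=\ba(\bb_i,\bx_i)$ and
\[
C:=\bc(W)+\{\alpha\ba_i:\alpha\in\Fq,\ 1\leq i\leq p\}.
\]
By Proposition \ref{single}, the encoding is injective and $\bc(W)$ has minimum distance at least $d$. Up to a nonzero scalar, the difference of two words with different representatives $\alpha\ba_i$ has the form $\bc(u)+\ba_j$, or $\bc(u)+\ba_j-\alpha\ba_i$ with $i<j$ and $\alpha\neq0$. Its weight is at least $d$. This follows from \eqref{heavy} if $u=0$, from \eqref{goal} if $u\in W_1$, and from Proposition \ref{single} i otherwise. Thus $C$ has minimum distance at least $d$ and consists of $|B|\leq n^4$ distinct cosets. By \eqref{size B},
\[
|C|=|B||W|\geq\frac{h|W|}{1000q^2\mu}=\frac{h|G|}{1000q^2}\cdot\frac{q^n}{\Vol_q(n,d-1)},
\]
and
\[
h|G|\geq\frac{|V|^2}{4P}\geq\frac{n^2}{4P^{21}}=n^2e^{-O(\sqrt{\log n})}.
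\]
Both $C$ and $\bc(W)$ are $G$-invariant and closed under scalar multiplication. Lemma \ref{twist} makes them $\lambda$-invariant.
\end{proof}

\section{Examples and comparison results}\label{res sect}

We first express the stability bound in the language of zero sets, on which the spectral bounds of \cite{ELLOT,LELO,Oz} are built.

\begin{ex}
Let $G$ be cyclic of order $m'$ coprime to $q(q-1)$, and let $s=1$. The invariant codes are the cyclic codes of length $m'$, and $\dist(N,N')$ is the size of the symmetric difference of their zero sets. The invariant replication codes are the zero code and the codes with check polynomial $x^e-1$, for $e\mid m'$. Suppose that the zero set of $N$ differs from the zero set of each of these codes in at least $t$ elements. Then \eqref{stab bound} shows that $N$ has at most
\[
q^{H_q(\delta)\dim N-\gamma t}
\]
words of weight at most $\delta m'$. For $t=0$, this is the estimate for balanced codes used in \cite{BM}.
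\end{ex}

\begin{ex}
Let $q=2$ and let $d/n$ lie in a fixed closed subinterval of $(0,1/2)$. By Stirling's formula, $\Vol_2(n,d-1)$ has order $2^{nH_2(d/n)}/\sqrt n$. The known bounds thus take the form
\[
\log_2A_2(n,d)\geq n\bigl(1-H_2(d/n)\bigr)+(c-o(1))\log_2n.
\]
The GV bound gives $c=1/2$, the factor of Jiang and Vardy gives $c=3/2$, and Theorem \ref{main thm} gives $c=5/2$.
\end{ex}

Table \ref{table} lists the polynomial gains over the GV bound at fixed relative distance. It does not include the exponential gain of \cite{TVZ}, which is stronger than all of them for the fields and distances where it applies.

\begin{table}[ht]
\caption{The order of the factor gained over the GV bound.}\label{table}
\centering
\begin{tabular}{l|c|c|l}
\hline
Source & Factor & Linear & Scope\\
\hline
\cite{HHLT} & $n^{1/2}$ & yes & every $q$\\
\cite{JV} & $n$ & no & $q=2$, $d/n\leq0.499$ (see \cite{VW} for $q>2$)\\
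\cite{GZ} & $n$ & yes & $q=2$, rate $1/2$, special lengths\\
\cite{YZ} & $n$ & yes & every $q$ (see also \cite{Lin})\\
Theorem \ref{main thm} & $n^{2-o(1)}$ & no & every $q$, all large lengths\\
\hline
\end{tabular}
\end{table}

\begin{rem}
Theorem \ref{main thm} is an asymptotic existence result. It gives no efficient construction, and it does not change the asymptotic rate $1-H_q(\delta)$. The gain in the proof has order $h|G|$, and both factors are at most $n$, so the exponent $2$ is the limit of this construction. We do not know whether the loss $e^{O(\sqrt{\log n})}$ can be removed, or whether the coset representatives can be chosen to form a subspace, which would make $C$ linear.
\end{rem}

\end{document}
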